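\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,booktabs}
\usepackage{amsfonts,times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Square-Root Law for Synchronous\\ Sample Greedy Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how the activation probability $p$ of sample greedy gossip should be chosen when all nodes gossip at once. In the model studied, fair coins divide the nodes into callers and listeners, callers sample their neighbours independently, each listener accepts its most discrepant call, and ties are broken by index. We compare the $\epsilon$-averaging time with $T^*\log\epsilon^{-1}$, where $T^*$ is the number of rounds that an omniscient scheduler needs to halve the error. For networks with degrees at most $\Delta$, and large $\Delta$, the worst-case ratio is determined up to absolute constants for every $p$ and every $\epsilon\le 1/2$. It has order $\Delta$ for both randomised and greedy gossip, and falls to order $\sqrt{\Delta}$ at $p=\Delta^{-1/2}$. No better worst-case order is possible for any rule in which callers choose independently and never favour a smaller discrepancy over a larger one, even with knowledge of the whole network and its history. On planar networks, every fixed $0<p<1$ gives a bounded ratio.
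\end{abstract}

\begin{IEEEkeywords}
Distributed averaging, Synchronous gossip, Sample greedy, Congestion, Lower bounds
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Teams of robots and wireless sensors often need the average of quantities that are held at different nodes. In many such systems a node can hear short announcements from all its neighbours, but can complete an exchange with only one of them at a time. This paper studies how that partner should be chosen when all the other nodes are choosing at the same moment.

In randomised gossip \cite{boyd}, a node averages with a random neighbour. In greedy gossip \cite{ustebay}, it averages with the neighbour whose value differs most from its own. Shin, He and Tsourdos \cite{shin} joined the two in sample greedy gossip (SGG), where each neighbour is activated with probability $p$ and the greedy choice is made among the active ones. For the asynchronous model, they showed that the expected progress of one step is non-decreasing in $p$. Related guarantees are known for sampled greedy Kaczmarz methods \cite{haddock} and for decentralised coordinate descent \cite{costantini}. In all these greedy schemes one update is made at a time, so a larger sample costs only the effort of collecting it.

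In a synchronous round the exchanges must form a matching. Random matchings were analysed by Ghosh and Muthukrishnan \cite{ghosh}. The greedy counterpart is the max-neighbour algorithm of Dinitz, Fineman, Gilbert and Newport \cite{dinitz}, whose bounds for dynamic networks are roughly quadratic in the number of nodes; see also \cite{gilbert}. Greedy choices now compete with each other. For instance, it was observed in \cite{verma} that, on a complete graph, a synchronous greedy scheme performs no better than averaging the single most discrepant pair.

It is stated in \cite{shin}, without proof or a rule for resolving conflicts, that the conclusions about SGG do not depend on the time model. We test this using the conflict rule of \cite{dinitz}, and find that sampling acquires a second function: it keeps the nodes from all calling the same few neighbours. Performance is measured by the \emph{slowdown} $T_{ave}(\epsilon)/(T^*\log\epsilon^{-1})$, where $T^*$ is the optimal centralised time for halving the error. The results are as follows.
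\begin{enumerate}
\item The worst-case slowdown over networks with degrees at most $\Delta$ is determined for every $p$ (Theorems \ref{th:upper} and \ref{th:eachp}, and Table \ref{tab:main}). Its smallest order is $\sqrt\Delta$, attained at $p=\Delta^{-1/2}$. By comparison, the guarantee of \cite{ghosh} gives $O(\Delta)$, and we show that the worst case of the algorithm of \cite{dinitz} has order $\Delta$.
\item The order $\sqrt\Delta$ is optimal among all \emph{monotone} rules, in which callers choose independently and never favour a smaller discrepancy over a larger one (Theorem \ref{th:all}). Such rules may be tuned at every node and round using the entire history.
\item There are networks on which $p=\Delta^{-1/2}$ beats both randomised and greedy gossip by a factor $\Omega(\sqrt\Delta/\log\Delta)$, for all $\epsilon\le1/2$ (Theorem \ref{th:both}).
\item If the edges can be oriented with out-degrees at most $\alpha$, then $p=1/(\alpha+1)$ has slowdown $O(\alpha)$, whatever the maximum degree. On planar networks every fixed $0<p<1$ has bounded slowdown (Theorem \ref{th:sparse}).
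\end{enumerate}

\begin{table}[h]
\centering
\caption{Order of the worst-case slowdown of synchronous SGG for large $\Delta$ and $0<\epsilon\le1/2$.}
\label{tab:main}
\begin{tabular}{ccccc}
\toprule
$p=0$ & $0\le p\le\Delta^{-1/2}$ & $p=\Delta^{-1/2}$ & $\Delta^{-1/2}\le p\le 1/2$ & $p=1$\\
\midrule
$\Delta$ & $\Delta/(1+p\Delta)$ & $\sqrt\Delta$ & $p\Delta/\log(ep^2\Delta)$ & $\Delta$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier results concern unweighted problems. Dobzinski, Nisan and Oren \cite{dobzinski} showed that one round of random proposals approximates a maximum bipartite matching on $N$ nodes within $O(\sqrt N)$, and that this is essentially optimal for short messages. Ghaffari and Newport \cite{ghaffari} analysed repeated proposals for rumour spreading, and slowed uniform calls down by adding $\sqrt N$ popular nodes. We borrow from these works the balance between missed and congested edges, and the use of popular nodes as decoys. The additional difficulty in averaging is that the weights are produced by the algorithm itself. A decoy loses its appeal as it is averaged, and an adaptive rule may deliberately steer away from a bad state. Our main construction makes the decoys regenerate under every monotone rule.

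Sec.~\ref{sec:alg} defines the algorithm and the performance measure. Sec.~\ref{sec:upper} proves the upper bounds, Sec.~\ref{sec:lower} constructs the networks that attain them, and Sec.~\ref{sec:end} concludes.

\section{Algorithm Development}
\label{sec:alg}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Node $s$ has neighbour set $\mathcal N_s$, degree $d_s\le\Delta$, and value $a_s(l)\in\mathbb R$ after $l$ rounds. The vector $\bar a$ has all its entries equal to the average of these values. The \emph{discrepancy} of an edge $st$ is $|a_s-a_t|$, and its \emph{weight} is
\[
w_{st}(a)=\tfrac12(a_s-a_t)^2 .
\]
An \emph{exchange} on $st$ replaces $a_s$ and $a_t$ by their mean. It preserves $\bar a$ and lowers $\|a-\bar a\|^2$ by exactly $w_{st}(a)$.

The \emph{list} of $s$ is $\mathcal N_s$ sorted by decreasing discrepancy, with ties broken by increasing index. One round of synchronous SGG is given in Algorithm \ref{alg:sync}, in which all random draws are independent. We call the case $p=0$ randomised gossip and the case $p=1$ greedy gossip. The latter is the max-neighbour algorithm of \cite{dinitz}.

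\begin{algorithm}
\caption{One round of synchronous sample greedy gossip}\label{alg:sync}
\textbf{Input:} State $a(l)$, activation probability $p$\\
\textbf{Output:} State $a(l+1)$
\begin{algorithmic}[1]
\State Each node becomes a caller or a listener by tossing a fair coin
\For{each caller $s$, in parallel}
  \State Each $t\in\mathcal N_s$ becomes active for $s$ with probability $p$
  \If{some neighbour is active for $s$}
    \State $s$ calls the first active node in its list
  \Else
    \State $s$ calls a uniformly random neighbour
  \EndIf
\EndFor
\State Each listener that has been called accepts the caller that is first in its own list
\State The accepted pairs exchange, and all other nodes keep their values
\end{algorithmic}
\end{algorithm}

For the analysis, let every node draw a \emph{target}, which it uses only if it is a caller. Let $P_{st}$ be the probability, given the history, that the target of $s$ is $t$. In SGG, the $j$th node in the list of $s$ is the target with probability
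\begin{equation}\label{eq:pi}
\pi_{s,j}=p(1-p)^{j-1}+(1-p)^{d_s}/d_s ,
\end{equation}
where $0^0=1$.

A general \emph{rule} keeps lines 1, 10 and 11, but may choose the probabilities $P_{st}$ as any function of the graph and the history. Given the history, the targets are independent of each other and of the coins in line 1. The rule is \emph{monotone} if
\begin{equation}\label{eq:mono}
|a_s-a_t|>|a_s-a_u|\quad\Longrightarrow\quad P_{st}\ge P_{su}\qquad(t,u\in\mathcal N_s).
\end{equation}

\begin{remark}
By Eq.~(\ref{eq:pi}), SGG is monotone, even if every caller is given its own adaptively chosen $p$ in every round. So is taking the best of a uniform sample of fixed size, and so is sampling in proportion to an increasing function of the discrepancy.
\end{remark}

As in \cite{boyd,ustebay,shin}, the $\epsilon$-averaging time is
\[
T_{ave}(\epsilon)=\sup_{a(0)\ne\bar a}\ \inf\left\{l:\ \Pr\left(\frac{\|a(l)-\bar a\|}{\|a(0)-\bar a\|}\ge\epsilon\right)\le\epsilon\right\}.
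\]
Let $T^*$ be the least $L$ such that, for every $a(0)$, exchanges along some sequence of $L$ matchings give $\|a(L)-\bar a\|\le\frac12\|a(0)-\bar a\|$. The matchings may depend on $a(0)$. The slowdown of a rule on $\mathcal G$ is
\[
S(\epsilon)=\frac{T_{ave}(\epsilon)}{T^*\log\epsilon^{-1}},\qquad 0<\epsilon\le\tfrac12 .
\]
Every rule has $T_{ave}(1/2)\ge T^*$. For smaller $\epsilon$, the denominator is, up to a constant, the time needed to repeat the optimal halving. Logarithms are natural unless a base is shown. The symbols $c$, $C$, $C_1$ and $\Delta_0$ denote positive absolute constants, and $c$ and $C$ may change from line to line.

\section{Convergence Analysis}
\label{sec:upper}

This section first reduces the averaging time to a property of one round. It then establishes that property for general networks and for sparse ones.

\subsection{One-Round Analysis}

Let $\nu(a)$ be the largest weight of a matching in state $a$, and define
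\[
\mu=\min_{a\ne\bar a}\frac{\nu(a)}{\|a-\bar a\|^2}.
\]
The minimum is attained and positive, by compactness and connectivity. This quantity is a relative of the constant $\lambda_\infty$ of \cite{bobkov} and of the matching conductance of \cite{olesker}.

\begin{lemma}\label{lem:bench}
The optimal halving time satisfies $1/(3\mu)\le T^*\le\lceil\mu^{-1}\log4\rceil$.
\end{lemma}

\begin{proof}
Using a heaviest matching multiplies the squared error by at most $1-\mu$, which gives the upper bound.

For the lower bound, start from a minimiser $v$ with zero mean and unit norm. Suppose that $L$ matchings lead to $\|a(L)\|=r\le1/2$. An exchange on $st$ in state $a$ changes $a^Tv$ by $-\frac12(a_s-a_t)(v_s-v_t)$, which has absolute value $\sqrt{w_{st}(a)w_{st}(v)}$. Over all the exchanges, the terms $w_{st}(a)$ sum to $1-r^2$ and the terms $w_{st}(v)$ sum to at most $L\mu$. The Cauchy--Schwarz inequality gives
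\[
1-r\le1-a(L)^Tv\le\sqrt{(1-r^2)L\mu}.
\]
Hence $L\mu\ge(1-r)/(1+r)\ge1/3$.
\end{proof}

For a threshold $\tau\ge0$, define
\[
\mathcal E_\tau=\{st\in\mathcal E:w_{st}(a)>\tau\},\qquad
X_t=\sum_{s:\,st\in\mathcal E_\tau}P_{st},\qquad
X=\sum_{t\in\mathcal V}\min\{1,X_t\}.
\]
The truncation at $1$ accounts for congestion. Let $\Gamma_t$ be the weight of the call that $t$ accepts in the coming round, or $0$ if it accepts none. Then $\Gamma=\sum_t\Gamma_t$ is the decrease in the squared error.

\begin{lemma}\label{lem:reduce}
Let $\kappa>0$. Suppose that a rule satisfies $X\ge\kappa|M|$ for every history, every $\tau\ge0$ and every matching $M\subseteq\mathcal E_\tau$. Then
\[
T_{ave}(\epsilon)\le\left\lceil54\,\kappa^{-1}T^*\log\epsilon^{-1}\right\rceil .
\]
\end{lemma}

\begin{proof}
Condition on the history. We have $\Gamma_t>\tau$ exactly when $t$ is a listener and is called along an edge of $\mathcal E_\tau$. By independence,
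\[
\Pr(\Gamma_t>\tau)=\frac12\Big[1-\prod_{s:\,st\in\mathcal E_\tau}\big(1-\tfrac12P_{st}\big)\Big]
\ge\frac{1-e^{-X_t/2}}{2}\ge\frac{\min\{1,X_t\}}6 .
\]
Let $M^*$ be a heaviest matching. Summing over $t$, integrating over $\tau$ and using Lemma \ref{lem:bench} yields
\[
\E[\Gamma]\ge\frac\kappa6\int_0^\infty|M^*\cap\mathcal E_\tau|\,d\tau=\frac{\kappa\,\nu(a)}6\ge\frac{\kappa}{18T^*}\|a-\bar a\|^2 .
\]
Thus $\E\|a(l)-\bar a\|^2\le e^{-\kappa l/(18T^*)}\|a(0)-\bar a\|^2$. By Markov's inequality, it suffices that the exponential factor be at most $\epsilon^3$.
\end{proof}

\subsection{Convergence Rate Analysis}

\subsubsection{Effect of the Activation Probability}
The dependence on $p$ is described by
\begin{equation}\label{eq:g}
g(p,\Delta)=\min_{k=1,2,\dots}\left\{p(1-p)^{k-1}+\frac k\Delta\right\}.
\end{equation}
Informally, suppose that the ideal partner of a node is $k$th in its list. The first term is the chance of selecting that partner. The second is the node's share of the capacity of its first $k$ choices.

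\begin{theorem}\label{th:upper}
On every network with degrees at most $\Delta$, and for every $p\in[0,1]$, synchronous SGG satisfies
\[
T_{ave}(\epsilon)\le\left\lceil\frac{162\,T^*\log\epsilon^{-1}}{g(p,\Delta)}\right\rceil .
\]
\end{theorem}

\begin{proof}
Fix a matching $M\subseteq\mathcal E_\tau$, and let $V(M)$ be the set of its $2|M|$ endpoints. For $s\in V(M)$, let $s'$ be its partner and let $k_s$ be the position of $s'$ in the list of $s$. The first $k_s$ nodes of that list are joined to $s$ by edges of $\mathcal E_\tau$.

The partners are distinct, so $X\ge\sum_{s\in V(M)}\pi_{s,k_s}$. Since $d_t\le\Delta$, we also have
\[
\min\{1,X_t\}\ge\sum_{s:\,st\in\mathcal E_\tau}\min\{P_{st},1/\Delta\}.
\]
Summing over $t$ and adding the two estimates gives
\begin{equation}\label{eq:bracket}
2X\ge\sum_{s\in V(M)}\Big[\pi_{s,k_s}+\sum_{j=1}^{k_s}\min\{\pi_{s,j},1/\Delta\}\Big].
\end{equation}

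The sequence $\pi_{s,j}$ is non-increasing in $j$, and $\pi_{s,1}\ge1/d_s\ge1/\Delta$. If $\pi_{s,k_s}\ge1/\Delta$, the bracket equals $\pi_{s,k_s}+k_s/\Delta$, which is at least $g$. Otherwise, let $i$ be the last position with $\pi_{s,i}\ge1/\Delta$, so that $1\le i<k_s$. The bracket is then at least $i/\Delta$, while
\[
g\le\pi_{s,i+1}+\frac{i+1}\Delta\le\frac{i+2}\Delta\le\frac{3i}\Delta .
\]
Every bracket in Eq.~(\ref{eq:bracket}) is therefore at least $g/3$, and Lemma \ref{lem:reduce} applies with $\kappa=g/3$.
\end{proof}

To evaluate $g$ for $p>\Delta^{-1/2}$, put
\[
\beta=\log\frac1{1-p},\qquad\rho=1+\frac{\log(ep^2\Delta)}\beta ,
\]
with $\beta=\infty$ and $\rho=1$ when $p=1$.

\begin{lemma}\label{lem:g}
If $p\le\Delta^{-1/2}$, then $\Delta g=1+p\Delta$. If $p>\Delta^{-1/2}$, then $\rho/4\le\Delta g\le3\rho$. For $\Delta^{-1/2}<p<1$ we also have
\begin{equation}\label{eq:rho}
1/p\le\rho\le2.3\sqrt\Delta,\qquad\Delta p(1-p)^{\rho-1}\le\rho .
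\end{equation}
\end{lemma}

\begin{proof}
If $p^2\le1/\Delta$, then $p(1-p)^{k-1}\ge p-(k-1)/\Delta$, so the minimum in Eq.~(\ref{eq:g}) is attained at $k=1$. If $p=1$, then $\Delta g=2$.

In the remaining range, $1/p=1+1/(e^\beta-1)\le1+1/\beta\le\rho$. Since $\beta\ge p$ and $\log(ey^2)\le1.3y$ for $y\ge1$, we get $\rho\le1+1.3\sqrt\Delta$. Moreover, $\Delta p(1-p)^{\rho-1}=1/(ep)$. This proves Eq.~(\ref{eq:rho}).

Taking $k=\lceil\rho\rceil$ now gives $\Delta g\le3\rho$. For the lower bound, every $k$ satisfies either $k\ge\rho/2$ or $k-1\le(\rho-1)/2$. In the second case, $\Delta p(1-p)^{k-1}\ge\sqrt{\Delta/e}\ge\rho/4$.
\end{proof}

\begin{remark}
Since $p\le\beta\le2p$ for $p\le1/2$, Lemma \ref{lem:g} shows that $1/g$ has the orders listed in Table \ref{tab:main}. In particular, $p=\Delta^{-1/2}$ gives $T_{ave}(\epsilon)\le\lceil162\sqrt\Delta\,T^*\log\epsilon^{-1}\rceil$.
\end{remark}

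\subsubsection{Effect of Network Sparsity}
Call a graph \emph{$\alpha$-orientable}, for an integer $\alpha\ge1$, if its edges can be oriented so that every out-degree is at most $\alpha$. Trees are $1$-orientable and planar graphs are $3$-orientable.

\begin{theorem}\label{th:sparse}
On every $\alpha$-orientable network, and for every $0<p<1$, synchronous SGG satisfies
\[
T_{ave}(\epsilon)\le\left\lceil\frac{27\,T^*\log\epsilon^{-1}}{p(1-p)^\alpha}\right\rceil .
\]
In particular, $p=1/(\alpha+1)$ gives $S(\epsilon)\le C\alpha$.
\end{theorem}

\begin{proof}
Keep the notation of Theorem \ref{th:upper}, and put $q=p(1-p)^\alpha$. We assign a node $\phi(s)$ to each $s\in V(M)$. If $k_s\le\alpha+1$, let $\phi(s)=s'$. Otherwise, at least one of the first $\alpha+1$ nodes in the list of $s$ is joined to $s$ by an edge oriented towards $s$, and we let $\phi(s)$ be such a node. In both cases $s\phi(s)\in\mathcal E_\tau$ and $P_{s\phi(s)}\ge q$.

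A node $t$ has at most one preimage of the first kind and at most $\alpha$ of the second. Also $(\alpha+1)q\le1$, because this is the probability of exactly one success in $\alpha+1$ trials. Hence $\min\{1,X_t\}\ge q|\phi^{-1}(t)|$. Summing over $t$ gives $X\ge2q|M|$, and Lemma \ref{lem:reduce} applies. For $p=1/(\alpha+1)$ we have $q\ge1/(e(\alpha+1))$.
\end{proof}

\begin{remark}
Randomised gossip has no such guarantee, even on trees. Join the centres of two stars with $\Delta$ nodes each. Every node is within two steps of a fixed centre, so $\|a-\bar a\|^2\le8N\nu(a)$ and $T^*=O(\Delta)$. Start with the values $+1$ and $-1$ on the two stars. Halving the error needs at least $\Delta/2$ exchanges on the central edge, which is used with probability at most $1/\Delta$ per round when $p=0$. Thus $T_{ave}(1/2)=\Omega(\Delta^2)$.
\end{remark}

\section{Worst-Case Networks}
\label{sec:lower}

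The networks of this section consist of two large reservoirs joined by a wide bridge. A central scheduler can use the whole width of the bridge in every round. A few hubs, however, attract most of the calls of the bridge nodes, and the reservoirs keep the values of these hubs apart.

\subsection{Construction}

There is a constant $\lambda\in(0,1]$ for which arbitrarily large $3$-regular graphs exist with second smallest Laplacian eigenvalue at least $\lambda$; see \cite{hoory}. Fix the absolute constant $K=\lceil10^7/\lambda\rceil$. Let $m$ be a positive multiple of $6$, let $n$ be a positive multiple of $m$, and let $B\ge(K+4)n$ be the order of such a graph. The network has four parts.
\begin{itemize}
\item The \emph{reservoirs} $R^+$ and $R^-$ are two copies of that graph. In each we choose $n$ distinct \emph{ports} $r_1^\pm,\dots,r_n^\pm$.
\item The \emph{bridge nodes} are $u_{i,j}$, for $1\le i\le n$ and $0\le j\le K$, and $j$ is the \emph{level} of $u_{i,j}$. For each $i$ there is a path $r_i^-,u_{i,0},\dots,u_{i,K},r_i^+$.
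\item There are $m$ \emph{hubs}. Each is adjacent to every bridge node, and no two are adjacent.
\item The \emph{feeder} $f_i^\pm$ is adjacent to $r_i^\pm$ and to one hub. Each hub has $n/m$ feeders of each sign.
\end{itemize}
A network of \emph{type I} has no further edges. In \emph{type II}, each level is made a clique. In \emph{type III}, consecutive levels are instead joined completely. In every type $N\le3B$ and all degrees are at most $D=(K+2)n$. Type I is $(m+2)$-orientable, as is seen by orienting all hub edges towards the hubs.

Let $\mathcal F$ be the set of edges with an endpoint in a reservoir. Let $\mathcal H$ consist of $\mathcal F$, the edges of the $n$ paths, and one feeder edge at each hub. Every node meets at most five edges of $\mathcal H$. Write
\[
Q_{\mathcal F}(a)=\sum_{st\in\mathcal F}(a_s-a_t)^2,\qquad Q_{\mathcal H}(a)=\sum_{st\in\mathcal H}(a_s-a_t)^2 .
\]
Let $b^\pm$ be the mean of $a$ on $R^\pm$, and call $\theta(a)=(b^+-b^-)/2$ the \emph{amplitude}. The choice of $\lambda$ gives
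\begin{equation}\label{eq:expander}
\sum_{s\in R^+}(a_s-b^+)^2+\sum_{s\in R^-}(a_s-b^-)^2\le Q_{\mathcal F}(a)/\lambda .
\end{equation}

Finally, let $v$ equal $\pm1$ on $R^\pm$ and on the feeders of that sign, $2j/K-1$ on level $j$, and $0$ on the hubs. It has zero mean, $\theta(v)=1$ and $2B\le\|v\|^2\le3B$.

\begin{lemma}\label{lem:poincare}
In every type, all states satisfy
\begin{equation}\label{eq:poincare}
\|a-\bar a\|^2\le C_1\left[Q_{\mathcal H}(a)+B\,\theta(a)^2\right].
\end{equation}
Moreover, $cB/n\le T^*\le CB/n$.
\end{lemma}

\begin{proof}
Join each node outside the reservoirs to a port within $\mathcal H$: a bridge node along its path to $R^-$, a feeder directly, and a hub through its chosen feeder. These routes have at most $K+1$ edges, and they use each edge and each port at most $K+3$ times. Let $b(s)$ be the mean of the reservoir that contains $s$, or in which its route ends. The Cauchy--Schwarz inequality and Eq.~(\ref{eq:expander}) give $\sum_s(a_s-b(s))^2\le CQ_{\mathcal H}(a)$. Each $b(s)$ is at distance $|\theta(a)|$ from $(b^++b^-)/2$. Since $N\le3B$ and the mean minimises the sum of squared deviations, Eq.~(\ref{eq:poincare}) follows.

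Next, write $2\theta(a)$ as the sum of $b^+-a_{r_i^+}$, the $K+2$ differences along the $i$th path, and $a_{r_i^-}-b^-$. Squaring and summing over $i$ gives
\[
4n\,\theta(a)^2\le(K+4)(1+1/\lambda)\,Q_{\mathcal H}(a).
\]
Thus $\|a-\bar a\|^2\le C(B/n)Q_{\mathcal H}(a)$. Greedy edge colouring splits $\mathcal H$ into at most nine matchings, so $\nu(a)\ge Q_{\mathcal H}(a)/18$ and $\mu\ge cn/B$.

Conversely, a matching has at most $m$ hub edges and at most $Kn$ edges between levels. Hence $\nu(v)\le m/2+2n/K\le n$ and $\mu\le n/(2B)$. Lemma \ref{lem:bench} completes the proof.
\end{proof}

The next lemma shows that a monotone rule cannot avoid making progress when the reservoirs are uneven.

\begin{lemma}\label{lem:gain}
Under a monotone rule, given any history with current state $a$,
\[
\E[\Gamma]\ge\frac{Q_{\mathcal F}(a)}{600}\qquad\text{and}\qquad\E[\Gamma]\ge\frac{Q_{\mathcal H}(a)}{40D^2}.
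\]
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:mono}), each node $s$ has a neighbour $t(s)$ of maximal discrepancy with $P_{st(s)}\ge1/d_s$. With probability at least $1/(4d_s)$, this neighbour is a listener and is called by $s$. Therefore
\[
\E[\Gamma_{t(s)}]\ge w_{st(s)}(a)/(4d_s).
\]
Sum this first over the reservoir nodes. They have $d_s\le5$, their weights $w_{st(s)}(a)$ sum to at least $Q_{\mathcal F}(a)/10$, and no node has more than three reservoir neighbours. Hence $3\E[\Gamma]\ge Q_{\mathcal F}(a)/200$. Summing over all nodes gives, in the same way, $D\,\E[\Gamma]\ge Q_{\mathcal H}(a)/(40D)$.
\end{proof}

\subsection{Dispersion of the Hubs}

Call a state \emph{spread} if, for every real $z$, at least $m/96$ hubs $h$ satisfy $|a_h-z|\ge1/10$. In a spread state every bridge node sees many discrepant hubs, whatever its own value is.

\begin{lemma}\label{lem:spread}
Under a monotone rule, suppose that the current state satisfies $\|a-v\|^2\le B/100$. Given the history, the probability that the next state is not spread is at most
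\[
4e^{-m/768}+\frac{1600\,Q_{\mathcal F}(a)}{\lambda n}.
\]
\end{lemma}

\begin{proof}
We may assume that $Q_{\mathcal F}(a)\le\lambda n/1600$. The hypothesis gives $|b^\pm\mp1|\le1/10$. Call a feeder \emph{good} if its value is within $1/20$ of that of its port, and the value of its port is within $1/20$ of the reservoir mean. A good feeder of sign $\pm$ is within $1/5$ of $\pm1$. By Eq.~(\ref{eq:expander}), at most $800Q_{\mathcal F}(a)/\lambda\le n/2$ feeders are not good.

A hub with no good feeder of some sign accounts for at least $n/m$ of these. We can therefore choose $m/2$ hubs that have good feeders of both signs. Each chosen hub $h$ has a good feeder $f(h)$ with $|a_h-a_{f(h)}|\ge4/5$. The only other edge at $f(h)$ has discrepancy at most $1/20$, so Eq.~(\ref{eq:mono}) gives $P_{f(h)h}\ge1/2$. Let $J$ be any set of $k=m/6$ chosen hubs.

\emph{Many hubs in $J$ move.} With probability at least $1/8$, hub $h$ is a listener and is called by $f(h)$. It then accepts a call of discrepancy at least $4/5$, so its value changes by at least $2/5$. The events that $h$ listens and is called by $f(h)$ are independent for different $h$. By Hoeffding's inequality, at least $k/16$ hubs in $J$ move by $2/5$ or more, except with probability $e^{-k/128}$.

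\emph{Many hubs in $J$ stay.} Except with probability $e^{-k/8}$, the number $k'$ of callers in $J$ is at least $k/4$. Condition on all targets and on the coins of the hubs. A calling hub moves only if its target is a listener and accepts it. Its target is not a hub, and accepts at most one call. So the number of these callers that move is at most the number of listeners among a fixed set of at most $k'$ nodes, whose coins are still fair. This exceeds $3k'/4$ with probability at most $e^{-k'/8}$. Hence at least $k/16$ hubs in $J$ keep their values, except with probability $2e^{-k/128}$.

Now sort the chosen hubs by value, and divide them into consecutive thirds $J_1,J_2,J_3$. If the values in $J_2$ span at most $1/5$, take the movers and the stayers of $J_2$. Otherwise, take the stayers of $J_1$ and the stayers of $J_3$. Except with probability $4e^{-m/768}$, this gives two groups of at least $m/96$ hubs each, such that new values from different groups are at least $1/5$ apart. Every real $z$ is then at distance at least $1/10$ from all members of one group.
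\end{proof}

\subsection{Convergence Bound}

An ordered pair $(s,t)$ of adjacent bridge nodes on different levels is a \emph{crossing pair}. It is \emph{masked} if at least $m/96$ hubs $h$ satisfy $|a_s-a_h|>|a_s-a_t|$. The following lemma turns a bound on the use of crossing pairs into a bound on the averaging time at all accuracies.

\begin{lemma}\label{lem:main}
Let $\Lambda\ge m$. Suppose that a monotone rule satisfies (a) after every history, or satisfies (b) after every history:
\begin{itemize}
\item[(a)] the expected number of exchanges between different levels in the next round is at most $\Lambda$;
\item[(b)] the sum of $P_{st}$ over masked pairs is at most $\Lambda$, and $ne^{-m/768}\le\Lambda$.
\end{itemize}
If $B$ exceeds a threshold that depends only on $n$ and $\Lambda$, then $S(\epsilon)\ge cn/\Lambda$ for all $0<\epsilon\le1/2$.
\end{lemma}

\begin{proof}
Call a state with zero mean \emph{aligned} if
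\[
\theta(a)>0\qquad\text{and}\qquad\|a-\theta(a)v\|^2\le10^{-4}B\,\theta(a)^2 .
\]
Put $L=\lfloor10^{-4}B/\Lambda\rfloor$. We prove the following claim and then iterate it.

\smallskip
\noindent\emph{Claim.} From an aligned state, with probability at least $0.8$, there is an $l\in[L,2L)$ such that the state $l$ rounds later is aligned and has at least $0.9$ times the initial amplitude.
\smallskip

Monotonicity and conditions (a) and (b) are unchanged by rescaling the values. We may thus call the aligned state $a(0)$ and assume that $\theta(a(0))=1$. Let $\Phi(l)=\|a(l)-v\|^2$, and let $\sigma$ be the first $l$ with $\Phi(l)>B/100$.

\emph{Step 1: the drift of $\Phi$.} Consider an exchange on $st$, and put $x=a_s-a_t$ and $y=v_s-v_t$. It changes $\Phi$ by
\[
xy-\tfrac12x^2=-\tfrac12w_{st}(a)+\left(xy-\tfrac14x^2\right).
\]
The last term is at most $y^2$, and it is positive only if $|x|<4|y|$. Hub edges have $|y|\le1$ and carry at most $m$ exchanges per round. Edges between levels have $|y|=2/K$. All other edges have $y=0$. Hence
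\[
\Phi(l+1)-\Phi(l)\le-\tfrac12\Gamma+m+4Y/K^2,
\]
where $Y$ counts the exchanges between levels that have discrepancy below $8/K$.

We always have $Y\le Kn$. Under (a), the conditional expectation of $Y$ is at most $\Lambda$. The same holds under (b) if $a(l)$ is spread, because $8/K<1/10$, so every crossing pair with discrepancy below $8/K$ is then masked. Let $U_l=0$ under (a), and let $U_l$ indicate that $a(l)$ is not spread under (b). Lemma \ref{lem:gain} gives
\begin{equation}\label{eq:drift}
\E\left[\Phi(l+1)-\Phi(l)\mid\text{history}\right]\le2\Lambda-\frac{Q_{\mathcal F}(a(l))}{1200}+\frac{4n}KU_l .
\end{equation}

\emph{Step 2: the rounds that are not spread.} For $l\ge1$, the event $\{\sigma>l\}$ is contained in $\{\sigma>l-1\}$, on which Lemma \ref{lem:spread} applies to $a(l-1)$. Our choice of $K$ ensures that $6400/(\lambda K)\le1/1200$ and $16/K\le1$. Therefore
\begin{equation}\label{eq:charge}
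\E\left[\mathbf 1_{\{\sigma>l\}}\frac{4n}KU_l\right]\le\Lambda+\E\left[\mathbf 1_{\{\sigma>l-1\}}\frac{Q_{\mathcal F}(a(l-1))}{1200}\right].
\end{equation}
Sum Eq.~(\ref{eq:drift}) over $l<\min\{\sigma,2L\}$ and take expectations. The last term of Eq.~(\ref{eq:charge}) is cancelled by the negative term from the preceding round. We obtain
\[
\E\left[\Phi(\min\{\sigma,2L\})\right]\le\Phi(0)+4n/K+6\Lambda L\le10^{-3}B .
\]
By Markov's inequality, $\Pr(\sigma\le2L)\le0.1$. When $\sigma>2L$, both reservoir means stay within $0.1$ of $\pm1$, so $0.9\le\theta(a(l))\le1.1$ for all $l\le2L$.

\emph{Step 3: return to alignment.} The total decrease of the squared error is at most $\|a(0)\|^2\le4B$. The second bound of Lemma \ref{lem:gain} therefore gives
\[
\E\sum_{l=L}^{2L-1}Q_{\mathcal H}(a(l))\le160D^2B .
\]
With probability at least $0.9$, some $l\in[L,2L)$ thus has $Q_{\mathcal H}(a(l))\le1600D^2B/L$. Suppose that this happens and that $\sigma>2L$. The vector $z=a(l)-\theta(a(l))v$ has zero mean and zero amplitude, and $Q_{\mathcal H}(v)=4n/K+m\le2n$. By Eq.~(\ref{eq:poincare}),
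\[
\|z\|^2\le C_1Q_{\mathcal H}(z)\le2C_1\left(1600D^2B/L+3n\right).
\]
The right side stays bounded as $B\to\infty$ with $n$ and $\Lambda$ fixed. For large $B$ it is below $10^{-4}(0.9)^2B$, so $a(l)$ is aligned. This proves the claim.

\emph{Step 4: iteration.} Start from $a(0)=v$ and apply the claim $k=\lfloor\log_2\epsilon^{-1}\rfloor\ge1$ times, each time from the first round at which the previous application succeeds. This is permitted because the claim holds conditionally on any history. With probability at least $0.8^k>\epsilon$, there is a round $l\ge kL$ with $\theta(a(l))\ge0.9^k$. The error never increases and $\|a\|^2\ge2B\,\theta(a)^2$. On this event, therefore,
\[
\frac{\|a(kL)\|}{\|v\|}\ge\sqrt{2/3}\;0.9^k>2^{-k}\ge\epsilon .
\]
Hence $T_{ave}(\epsilon)>kL\ge c(B/\Lambda)\log\epsilon^{-1}$. Since $T^*\le CB/n$ by Lemma \ref{lem:poincare}, the result follows.
\end{proof}

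\subsection{Convergence Rate Comparison}

We first compare SGG with all other monotone rules. In each theorem below $B$ can be arbitrarily large, and hence so can $T^*$. The losses are therefore multiplicative, and cannot be explained by a start-up delay.

\begin{theorem}\label{th:all}
Let $\Delta\ge\Delta_0$ and $\alpha\ge8$. There are $\alpha$-orientable networks with degrees at most $\Delta$ on which every monotone rule has
\[
S(\epsilon)\ge c\min\{\alpha,\sqrt\Delta\}\qquad\text{for all }0<\epsilon\le1/2 .
\]
\end{theorem}

\begin{proof}
Let $m$ be the largest multiple of $6$ not exceeding $\min\{\alpha-2,\sqrt{\Delta/(K+2)}\}$, and take type I with $n=m^2$. There are $2Kn$ crossing pairs. By Eq.~(\ref{eq:mono}), each masked pair has $P_{st}\le96/m$. Also $ne^{-m/768}\le768m$. Thus condition (b) holds with $\Lambda=192Km$, and Lemma \ref{lem:main} gives $S(\epsilon)\ge cm$.
\end{proof}

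\begin{remark}
By Theorems \ref{th:upper} and \ref{th:sparse}, SGG attains this bound up to a constant with the fixed choice $p=1/\min\{\alpha+1,\sqrt\Delta\}$. Taking $\alpha=\Delta$ removes the sparsity condition and gives the square-root law.
\end{remark}

We next show that Theorem \ref{th:upper} is sharp at every activation probability.

\begin{theorem}\label{th:eachp}
Let $\Delta\ge\Delta_0$ and $p\in[0,1]$. There are networks with degrees at most $\Delta$ on which synchronous SGG has $S(\epsilon)\ge c/g(p,\Delta)$ for all $0<\epsilon\le1/2$.
\end{theorem}

\begin{proof}
In each case we specify $m\le C\sqrt\Delta$, and let $n$ be the largest multiple of $m$ with $(K+2)n\le\Delta$. Then $n\ge\Delta/(2K+4)$ if $\Delta_0$ is large enough. By Lemma \ref{lem:main}, it suffices to verify (a) or (b) with $m\le\Lambda\le C\Delta g$. The last inequality will follow from Lemma \ref{lem:g} in every case.

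\emph{Case 1: $p\le\Delta^{-1/2}$.} Take type II with $m=6$. Bridge nodes have degree at least $n$, so each of the $2Kn$ crossing pairs has $P_{st}\le p+1/n$. Condition (a) holds with $\Lambda=2K(1+pn)$.

\emph{Case 2: $\Delta^{-1/2}<p\le1/2$.} Take type II with $m=768\lceil\rho\rceil$. By Eqs.~(\ref{eq:pi}) and (\ref{eq:rho}), a masked pair has
\[
P_{st}\le p(1-p)^{m/96}+1/n\le\rho/\Delta+1/n .
\]
The sum over masked pairs is thus at most $4K\rho$. Eq.~(\ref{eq:rho}) and $1-p\ge1/2$ also give $\Delta\le\rho^22^\rho$, so
\[
ne^{-m/768}\le\rho^2(2/e)^\rho\le2\rho .
\]
Condition (b) holds with $\Lambda=4K\rho$.

\emph{Case 3: $p>1/2$.} Take type III with $m=6$. Sort each level twice, by decreasing value and by increasing value, breaking ties by increasing index in both orders. Let $k(t)$ be the smaller of the two positions of node $t$.

Let $s$ lie on a level adjacent to that of $t$. If $a_s\le a_t$, all nodes before $t$ in the first order are before $t$ in the list of $s$. If $a_s>a_t$, the same is true of the second order. Node $s$ can call $t$ only if none of those nodes is active for $s$, so $P_{st}\le(1-p)^{k(t)-1}$.

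There are at most $2n$ such nodes $s$, and $t$ accepts at most one call. Each value of $k(t)$ occurs at most twice in a level. The expected number of exchanges between levels is therefore at most
\[
2(K+1)\sum_{k\ge1}\min\left\{1,\,2n(1-p)^{k-1}\right\}\le2(K+1)\left(3+\frac{\log(2n)}\beta\right).
\]
Since $2n\le ep^2\Delta$, condition (a) holds with $\Lambda=6(K+1)\rho$.
\end{proof}

The networks of Theorem \ref{th:eachp} depend on $p$. At the price of a logarithm, one network is slow for both ends of the range.

\begin{theorem}\label{th:both}
Let $\Delta\ge\Delta_0$. There are networks with degrees at most $\Delta$ on which, for all $0<\epsilon\le1/2$, synchronous SGG has $S(\epsilon)\le C\sqrt\Delta$ at $p=\Delta^{-1/2}$, but has $S(\epsilon)\ge c\Delta/\log\Delta$ at $p=0$ and at every $p\ge1/2$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. For the lower bound, take type II with $m=768\lceil\log\Delta\rceil$, and choose $n$ as in Theorem \ref{th:eachp}. If $p=0$, every crossing pair has $P_{st}\le1/n$. If $p\ge1/2$, a masked pair $(s,t)$ can be selected only when none of the masking hubs is active for $s$, so $P_{st}\le2^{-m/96}\le1/n$. Also $ne^{-m/768}\le1$. Condition (b) holds for all these values of $p$ with $\Lambda=m+2K$.
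\end{proof}

\begin{remark}
It matters that activation is drawn separately for each caller. Suppose instead that each node draws its activation once per round, for all its neighbours together. The probabilities $P_{st}$ do not change, and the proof of Lemma \ref{lem:main} under (a) does not use independence between targets. Take $m=6$ and $n$ as in Theorem \ref{th:eachp}. If $p\le(\log n)/n$, type II satisfies (a) with $\Lambda=2K(1+\log n)$.

For larger $p$, use type III. A level has no active node with probability at most $1/n$. Otherwise, calls from adjacent levels can reach only its first active node in each of the two orders of Case 3. So (a) holds with $\Lambda=3(K+1)$. With shared activation, every fixed $p$ therefore has worst-case slowdown $\Omega(\Delta/\log\Delta)$.
\end{remark}

\section{Conclusions}
\label{sec:end}

This paper determined the worst-case slowdown of sample greedy gossip, for every activation probability, in the synchronous model where listeners accept their most discrepant call. In this model SGG does more than interpolate between randomised and greedy gossip. Both of those have worst-case slowdown of order $\Delta$, whereas $p=\Delta^{-1/2}$ achieves order $\sqrt\Delta$, which is optimal among monotone rules.

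These are worst-case statements, and the constants in the lower bounds are far from optimised. They do not identify the best $p$ on a particular network, such as the random geometric graphs simulated in \cite{shin}. Nor do the lower bounds cover non-monotone rules, or protocols that negotiate a matching over several rounds before averaging, for which a constant approximation is available in $O(\log N)$ rounds \cite{lotker}.

\end{document}
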